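# How Small Must Exploration Be? A Sharp Threshold for Cooperation in Large Groups of ε-greedy Q-learners

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two memoryless ε-greedy Q-learners in a prisoner's dilemma are known to defect in the limit of rare exploration. This paper determines how far that result extends to $n$ agents with learning rate 1 and deterministic, symmetric payoffs without ties between the actions. The limit is always defection, but it can be very misleading. We construct dilemmas with a quorum $q$, where $q$ and $n/q$ are large, in which nearly all agents cooperate nearly always for every exploration rate from $(q/n)^2$ down to about $\exp(-\frac12(n/q)^2)$. Below this rate they defect, and the constant $\frac12$ is sharp. The critical rate can therefore be as small as $\exp(-\Theta(n^2))$. A weaker exponential bound holds in every dilemma in which a coalition of fixed size gains from cooperating.**

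## I. Introduction

Waltman and Kaymak [1] analyzed two memoryless Q-learners with learning rate 1 in an iterated prisoner's dilemma. As exploration vanishes, Boltzmann agents cooperate for some payoffs, while ε-greedy agents defect for all payoffs.

Later work has reinforced the second conclusion. Dolgopolov [2] treats arbitrary learning rates. Xu and Zhao [3] prove convergence to the Nash equilibrium in two-agent Bertrand-style games with discounting, with $Q$ values on a finite grid. They also find slow convergence, which they quantify by fitting a model to simulations. For exploration rates that do not vanish, cooperation between two ε-greedy agents has been explained by continuous-time approximations [4], [5]. For larger populations, simulations have shown collusion in a Cournot model [6] and periodic bursts of cooperation in snowdrift games [7].

This paper asks whether the ε-greedy theorem of [1] survives in a group, and how small $\epsilon$ must be before it describes what the agents do. The limit statement does survive (Theorem 1). However, it cannot be made uniform in the group size, even if $\epsilon$ decreases exponentially in that size (Theorem 2).

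The basic example is the *quorum game* in Table I. Each agent plays the game of [1] against the rest of the group, and the group counts as cooperating if at least $q$ of its members do. For $n=2$ and $q=1$ this is the ordinary prisoner's dilemma.

TABLE I

The Payoff to an Agent in the Quorum Game, Where $u<v<w<z$

| | at least $q$ others cooperate | fewer than $q$ others cooperate |
|---|---|---|
| *cooperate* | $w$ | $u$ |
| *defect* | $z$ | $v$ |

In this game exploration turns cooperators into free riders until the quorum fails. Only the last $q$ or so cooperators experience the payoff $u$. The free riders still value cooperation at $w$, so when their own payoff drops to $v$ they all return to cooperation at once. For large $q$ and $n/q$, we show that this cycle keeps the quorum satisfied down to a sharp threshold near $\epsilon=\exp(-\frac12(n/q)^2)$. A refinement of the payoffs keeps almost the whole group cooperating down to the same threshold. These are statements about the stationary distribution of the exact process, so they hold for all initial $Q$ values.

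To our knowledge, neither the extension to $n$ agents nor bounds of this kind on the critical exploration rate have appeared before. Several ingredients have precedents. Chains of single mutations are a standard tool in stochastic stability [8], [9]. The erosion of the $Q$ values of an agent that does not explore is used in [3]. Shared disappointment also restarts cooperation in aspiration-based learning [10]. The order of the small-noise and large-population limits is studied for other dynamics in [11].

Section II describes the model. Section III contains the two main theorems. Section IV considers other learning rates and other payoffs, and Section V concludes.

## II. Q-learning in n-agent Prisoner's Dilemmas

In each period $t$, each of $n$ agents cooperates or defects. The number $k_t$ of cooperators is called the *level*. At level $k$ a cooperator receives $C(k)$ and a defector receives $D(k)$.

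*Definition 1:* The game is an *$n$-agent prisoner's dilemma* if $C$ and $D$ are nondecreasing, no value of $C$ equals a value of $D$, and

$$C(k)<D(k-1)\quad(1\le k\le n),\qquad C(n)>D(0). \tag{1}$$

Defection is thus strictly dominant. We use the following assumptions from [1].

*Assumption 1:* The agents have no memory of past play and use single-state Q-learning with the ε-greedy strategy.

*Assumption 2:* The learning rate $\alpha$ equals 1.

Agent $i$ therefore stores two $Q$ values: its latest payoff $c_i$ from cooperating and its latest payoff $d_i$ from defecting. It *prefers* the action with the larger value. Put $p=\epsilon/2$. In each period, independently of everything else, an agent *draws cooperate* with probability $p$ and *draws defect* with probability $p$. It executes the drawn action if there is one, and its preferred action otherwise. It *deviates* if it executes the action it does not prefer, which has probability $p$.

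Once all agents have tried both actions, the $Q$ values form a finite Markov chain. Universal cooperation followed by universal defection leads from every state to one and the same state, which has a self-loop. The chain therefore converges to a unique stationary distribution.

*Definition 2:* $P_\epsilon$ denotes probability in a period of the stationary process. The *cooperation rate* $\rho(\epsilon)$ is the stationary probability that a given agent cooperates.

We call agent $i$ *discouraged* if $c_i<D(0)$ and *hopeful* otherwise. A discouraged agent prefers defection, and it stays discouraged as long as it does not draw cooperate.

## III. Theoretical Analysis of Cooperative Behavior

We first extend Theorem 2 of [1] to any number of agents.

*Theorem 1:* Under Assumptions 1 and 2, $\lim_{\epsilon\to0}\rho(\epsilon)=0$ in every $n$-agent prisoner's dilemma.

*Proof:* Call a period *quiet* if nobody deviates. A *rest state* is a state that a quiet period leaves unchanged. An agent that does not deviate overwrites its larger $Q$ value. Its value $\min(c_i,d_i)$ then cannot increase, and it strictly decreases if the agent's preference changes. A quiet period in which no preference changes ends in a rest state. There are at most $2n$ payoff values, so $2n^2$ quiet periods always lead to a rest state.

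A *move* by agent $i$ is a period in which only $i$ deviates, followed by quiet periods until a rest state is reached. We claim that, for every set $S$ of agents and every rest state, moves by members of $S$ can lead to a rest state in which all of $S$ defect. We use induction on $|S|$, the empty set being trivial.

First pass to a class of rest states that is closed and mutually reachable under moves by $S$. During moves within this class no agent outside $S$ changes its preference, because its minimum would decrease irreversibly. Let $\ell$ of these outside agents cooperate. All levels are now at least $\ell$.

Take $i\in S$, and let it make one move if it is cooperating. From then on $d_i\ge D(\ell)$. By induction, moves by $S\setminus\{i\}$ lead to a rest state in which all of $S\setminus\{i\}$ defect. If $i$ cooperated in that state, we would have $c_i=C(\ell+1)<D(\ell)\le d_i$, a contradiction. This proves the claim.

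From a rest state, the next deviation starts any prescribed move with probability tending to $1/n$ as $p\to0$. Hence the rest states with level 0 are reached from every state in expected time $O(1/p)$. In these states everyone is discouraged. Since $C(1)<D(0)$, everyone remains discouraged until two or more agents deviate together, which has probability $O(p^2)$ per period. The stationary probability that some agent is hopeful is therefore $O(p)$. ■

We now define the second example. Let $H(x)=-x\ln x-(1-x)\ln(1-x)$, and note that $\int_0^1H=\frac12$. Given $\eta\in(0,\frac12)$, fix $h>0$ with $H(h)+30h\le\eta/4$. Put

$$\delta=q/n,\qquad L=\ln(1/\delta),\qquad K=\lceil(1-h)n\rceil,\qquad J=\lfloor2L/h\rfloor+1. \tag{2}$$

The *graded game* is given in Table II. Like the quorum game, it satisfies Definition 1.

TABLE II

The Payoffs in the Graded Game

| level | $C(k)$ | $D(k)$ |
|---|---|---|
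| $k<q$ | $0$ | $1$ |
| $k=q$ | $0$ | $3$ |
| $q<k<K$ | $2$ | $3+2\lfloor(2/h)\ln(k/q)\rfloor$ |
| $k\ge K$ | $2+2\min(J,\lfloor(k-K)/q\rfloor)$ | $2J+3$ |

*Theorem 2:* Let Assumptions 1 and 2 hold. For every $\eta\in(0,\frac12)$ there is an $M$ such that the following holds for all integers $q\ge M$ and $n\ge Mq$.

(a) If

$$\exp\left(-(\tfrac12-\eta)(n/q)^2\right)\le\epsilon\le(q/n)^2, \tag{3}$$

then $P_\epsilon(k>q)\ge1-\eta$ in both the quorum game and the graded game, and $\rho(\epsilon)\ge1-\eta$ in the graded game.

(b) If

$$0<\epsilon\le\exp\left(-(\tfrac12+\eta)(n/q)^2\right), \tag{4}$$

then $P_\epsilon(k\ge q)\le\eta$ and $\rho(\epsilon)\le\eta$ in both games.

The proof takes the rest of this section. Asymptotic notation refers to $\min(q,n/q)\to\infty$ with $\eta$ and $h$ fixed. It is uniform in the state and in $p\le\delta^2$, a range that covers both (3) and (4). Put $g=h/10$.

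### A. Cycles

Write $(u,v,w)=(0,1,2)$ in the graded game. Call a period *low* if $k<q$, *middle* if $q\le k<K$, and *high* if $k\ge K$. A *run* is a maximal sequence of consecutive periods of one type. Call agent $i$ *anchored* if $d_i=v$. All other agents have $d_i>w$, and only low periods create anchored agents.

A *cycle* starts just after a low period and ends with the next low period. We number its periods $1,\dots,\sigma$ and let $r$ be the first with level at most $q$. Three facts follow directly from the payoffs of both games.

- **(F1)** An agent that is hopeful at the start of a cycle is anchored. Up to and including period $r$, it cooperates until it first draws defect.
- **(F2)** An agent that defects in a high period has $d_i>C(n)$. It prefers defection until it has defected in a period that is not high.
- **(F3)** An unanchored agent that cooperates in a middle period has $c_i\le w<d_i$. It prefers defection until a high or low period has occurred.

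A period is *calm* if at most $gq$ agents draw, and a cycle is calm if all its periods are. By the Chernoff bound and $p\le\delta^2$,

$$\Pr(\text{a given period is not calm})\le\left(\frac{2ep}{g\delta}\right)^{gq}\le p^{gq/3}. \tag{5}$$

*Lemma 1:*

(i) If $k_t=q$, period $t+1$ is middle, and periods $t+1$ and $t+2$ are calm, then period $t+2$ is low.

(ii) Consider consecutive calm periods, none of them low, that start with at most $(1-4g)q$ anchored agents. Every middle run has length at most $1/(g\delta)$, and no high period follows a second middle run. In particular there are at most four runs, and at most two are middle.

*Proof:* (i) After period $t$, agents that prefer cooperation have $d_i=D(q)>w$, and all others have $c_i<D(q)$. An agent that does not draw in period $t+1$ therefore prefers defection afterwards. Hence $k_{t+2}\le2gq<q$.

(ii) Let $E$ be the set of initially anchored agents. In each middle period at least $3gq$ agents outside $E$ cooperate without drawing. By (F3) each agent does so at most once per run, which bounds the length.

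Now suppose that periods $t$ and $t'>t+1$ are middle and all periods between them are high. The agents outside $E$ that prefer cooperation after period $t$ all have $d_i=D(k_t)$. Let $G_s$ consist of those among them that cooperate throughout $(t,s]$. The members of $G_s$ have identical $Q$ values after period $s$.

By (F2), a cooperator in period $s\in(t,t']$ belongs to $G_s$, belongs to $E$, or draws in period $t+1$ or $s$. The last two possibilities cover fewer than $q$ agents. Thus $|G_{t'-1}|\ge K-q$. Since $k_{t'}\ge q$, some member of $G_{t'-1}$ cooperates in period $t'$ without drawing, so all its members prefer cooperation at that point. At least $K-2q$ unanchored agents therefore cooperate in period $t'$. By (F3), all later levels are at most $n-K+3q<K$. ■

*Lemma 2:* Let $b=\lceil3h/p\rceil$ and $T=\lfloor2L/p\rfloor$.

(i) If at most $(1-4g)q$ agents are anchored, then with probability $1-o(1)$ one of the next $9b$ periods is low. This remains true if we condition on given agents not drawing cooperate and on at most $q$ given agents not drawing at all.

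(ii) From any state, with probability $1-o(1)$ one of the next $T$ periods is low.

*Proof:* (i) With or without the conditioning, the draws are independent, every agent draws with probability at most $2p$, and at least $n-q$ agents draw defect with probability at least $p$. Split the periods into nine blocks of length $b$. By (5) and Chebyshev's inequality, with probability $1-o(1)$ all periods are calm and at least $2hn$ agents draw defect in each block.

Suppose that this happens and no period is low. By (F2), a block of high periods cannot be followed by a high period. High runs thus have length at most $2b$. So do middle runs, because $1/(g\delta)\le2b$. Four runs cannot cover $9b$ periods, which contradicts Lemma 1(ii).

(ii) With probability $1-o(1)$, all but $q/2$ agents draw defect within $\lceil(L+2)/p\rceil$ periods. If no low period has occurred by then, apply (i). ■

Iterating (ii) and using (5) gives

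$$\mathrm E\,\sigma\le3L/p,\qquad\Pr(\text{the cycle is not calm})\le p^{gq/4}. \tag{6}$$

It also shows that an event of probability $o(1)$ contributes $o(L/p)$ to $\mathrm E\,\sigma$.

### B. The Number of Discouraged Agents

Let $F$ and $F'$ be the numbers of discouraged agents at the start and at the end of a cycle, and put $f=F/n$. Let $U$ count the initially discouraged agents that do not draw cooperate before period $r$. Exactly these agents are discouraged when period $r$ begins. Agents become discouraged only in periods with level at most $q$, and so at most $q$ at a time.

*Lemma 3:* In both games the following statements hold.

(i) If the periods of the cycle after $r$ are calm, then at most seven of its periods have level at most $q$, and $F'\le U+7q$.

(ii) If $f\le1-2h$, then with probability $1-o(1)$ we have $\sigma\ge L/(3p)$ and $F'\le3\sqrt\delta\,n$.

(iii) $\Pr(F'\le(1-4h)n)\ge\frac12p^{(1+8h)q+1}$.

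(iv) $\Pr(F'>\max(F,2hn)+Aq)\le p^{3q}$ for a constant $A=A(h)$.

(v) If $2h\le f\le1-2h$, then every calm cycle has $F'\le F+(1+2g)q$, and

$$\Pr(\text{the cycle is calm and }F'>F)\le e^{-n(H(f)-o(1))}. \tag{7}$$

(vi) With probability at least $e^{-n(H(f)+H(h)+28h)}$ we have $F'\ge\min(n,F+\lfloor(1-4g)q\rfloor)$.

*Proof:* (i) We may assume that periods $r$ and $r+1$ are not low. An agent that is still anchored after them has cooperated in both, so it drew in period $r+1$. Lemma 1(ii) therefore applies from period $r+2$. There are at most two further middle runs, and by Lemma 1(i) each has level $q$ at most twice. Adding periods $r$, $r+1$ and $\sigma$ gives seven.

(ii) An agent avoids a specified draw for $\lfloor L/(2p)\rfloor$ periods with probability $(1+o(1))\sqrt\delta$. Note that $2hn\sqrt\delta/q\to\infty$. So with probability $1-o(1)$, more than $q$ hopeful agents do not draw defect in this time, and at most $2\sqrt\delta\,n$ agents do not draw cooperate. By (F1), $r>\lfloor L/(2p)\rfloor$ and $U\le2\sqrt\delta\,n$. Now use (i) and (6).

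(iii) At least $n-q$ agents are anchored at the start. Choose $\lceil(1+8h)q\rceil$ of them. With probability at least $p^{(1+8h)q+1}$ they all draw cooperate in period 1, after which they are hopeful and anchored. Condition on this event.

We have $(1+8h)e^{-6h}>1$ and $1-e^{-6h}>5h$. So with probability $1-o(1)$, during the next $\lfloor6h/p\rfloor$ periods more than $q$ of the chosen agents do not draw defect, and at least $5hn$ agents draw cooperate. Then $U\le(1-5h)n$. By (5) and Lemma 2(ii), the cycle is calm from period 2 onwards with probability $1-o(1)$, and (i) applies.

(iv) Call a period *critical* if it has level $q$ and ends with at least $2hn$ discouraged agents. If the cycle has $R$ critical periods, then $F'\le\max(F,2hn)+(R+1)q$.

A calm period directly after a critical one is not high. By Lemma 1(i), if the two periods after a critical period are calm, one of them is low. Hence $\Pr(R\ge2j+1)\le(2p^{gq/3})^j$. Take $j=\lceil10/g\rceil$ and $A=2j+1$.

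(v) Let the cycle be calm. An initially discouraged agent that does not draw in period 1 prefers defection until a high or low period has occurred. Since $n-F+2gq<K$, the cycle has no high period.

Suppose that $k_r=q$. An agent that prefers cooperation after period $r$ has $c_i>D(q)>w$. It has therefore not cooperated in this cycle, although it started hopeful, so it drew in period 1. Hence $k_{r+1}\le2gq$ and the cycle ends. Whether $k_r=q$ or $k_r<q$, we obtain $F'\le U+(1+2g)q$.

To prove (7), label each initially hopeful agent by the time at which it first draws defect. Label each other agent by the time at which it first draws cooperate. The labels are independent and identically distributed, so sorting them with random tie-breaking gives a uniformly random order.

The agents with label at most $r$ form an initial segment of this order. By (F1) the segment misses at most $q$ initially hopeful agents. If the cycle is calm and $F'>F$, it contains at most $F-U+gq\le3q$ initially discouraged agents. The set of the first $n-F$ agents then differs from the initially hopeful set in at most $8q$ elements. This has probability at most

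$$\binom nF^{-1}\sum_{i\le8q}\binom ni\le(n+1)e^{n(H(8\delta)-H(f))}.$$

(vi) Choose a set $Z$ of $\min(n-F,\lfloor(1-4g)q\rfloor)$ hopeful agents. Let $s$ be the point of $[h,1-h]$ closest to $f$, and put $t_0=\lceil\ln(1/s)/p\rceil$. Consider the event that

- for $t_0+9b$ periods no member of $Z$ draws and no initially discouraged agent draws cooperate, and
- every other agent draws defect within $t_0$ periods.

Its probability is at least

$$s^F(1-s)^{n-F}e^{-27hn-o(n)}\ge e^{-n(H(f)+H(h)+27h+o(1))}.$$

On this event, either the cycle ends within $t_0$ periods or only members of $Z$ are anchored after them. By Lemma 2(i), it ends within $t_0+9b$ periods with conditional probability $1-o(1)$. All of $Z$ cooperate in period $r$ and become discouraged. They and the initially discouraged agents remain discouraged to the end of the cycle. ■

### C. A Typical Cycle of the Graded Game

The graded payoffs add a faster mechanism within each cycle. When a fraction of about $h$ of the agents are free riding, the level dips for one period, and this brings them back. The dip has this effect because it is deeper than the previous one. The slowly shrinking set of anchored agents sets its depth.

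*Lemma 4:* In the graded game, if $F\le3\sqrt\delta\,n$, then with probability $1-o(1)$ at most $J+1$ periods of the cycle are not high.

*Proof:* Let $B_t$ count the agents that are anchored after period 1 and do not draw defect in periods $2,\dots,t$. With probability $1-o(1)$ the following hold.

- **(E1)** The first $T$ periods are calm.
- **(E2)** Uniformly for $0\le s<t\le T$, the number of agents that draw defect during $(s,t]$ is $n(1-(1-p)^{t-s})+o(n)$. The same holds for cooperate.
- **(E3)** $B_t=(1+o(1))n(1-p)^t$, uniformly while $n(1-p)^t\ge q/4$.

Statement (E1) follows from (5). For (E2), apply Chebyshev's inequality with deviation $n/L$ to the $O(L^4)$ pairs of points of a grid with mesh $\lceil1/(Lp)\rceil$, and interpolate by monotonicity. The failure probability is $O(L^6/n)=o(1)$. For (E3), a calm first period gives $B_1=n-o(n)$. In the stated range the martingale $B_t/(B_1(1-p)^{t-1})$ has variance $O(1/q)$, so Kolmogorov's inequality applies.

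Assume (E1)–(E3), and note that $Jq=o(n)$. The agents counted by $B_t$ include all anchored cooperators in period $t$, and they all cooperate if $t\le r$.

Suppose that after period $t$ the set $G$ of agents preferring cooperation has size $n-o(n)$. Let $G_s$ be the members that cooperate throughout $(t,s]$. If the periods strictly between $t$ and $s$ are high, (F2) shows that any other cooperator in period $s$ draws in period $t+1$ or $s$. Thus $|G_s|\le k_s\le|G_s|+2gq$. As long as the remaining members keep preferring cooperation, they leave only by drawing defect. During this time the level falls by at most $3gq$ per period, and

$$k_s=n(1-p)^{s-t}+o(n). \tag{8}$$

We show by induction that every middle period $t$ of the cycle satisfies $t\le r$ and

$$B_t\le k_t\le B_t+2gq, \tag{9}$$

and that $n-o(n)$ agents prefer cooperation after it.

*The first dip.* Start at time 0, with $G$ the set of hopeful agents. The first period $t$ that is not high has level at least $K-3gq$ and satisfies (9). Let $t'$ be the first period with level below $K+Jq$. By (8), both $(1-p)^{t'}$ and $(1-p)^t$ equal $1-h+o(1)$. By (E2), only $o(n)$ agents draw during $[t',t]$.

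Consider a member of $G$ that draws neither then nor in period 1. Either it belongs to $G_t$, or it last cooperated before $t'$ and has $c_i=2J+2>D(k_t)$. In both cases it prefers cooperation after period $t$.

*Later dips.* Let $t$ satisfy the induction hypothesis, and write $D(k_t)=2j+3$, where $0\le j<J$. Every member of the new set $G$ has $d_i\in\{1,2j+3\}$. Let $s$ be the first period after $t$ with level below $K+(j+1)q$.

Between $t$ and $s$ cooperation pays at least $2j+4$, so the description leading to (8) applies through period $s$. Hence $k_s\ge K+jq$, $C(k_s)=2j+2$, and $(1-p)^{s-t}=1-h+o(1)$. After period $s$, only the anchored members of $G_s$ still prefer cooperation. Therefore

$$k_{s+1}\le B_{s+1}+2gq\le(1-h+2g+o(1))k_t\le e^{-h/2}k_t. \tag{10}$$

All these times are within the ranges of (E1)–(E3), because $B_t\ge(1-2g)q$.

If period $s+1$ is low, the cycle ends. Otherwise (10) gives $k_t>q$, so $s+1\le r$ and (9) holds at $s+1$. It also gives $D(k_{s+1})\le2j+1$.

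Every member of $G$ that cooperated in period $t+1$ has $c_i\ge2j+2$ after period $s$. If it defects in period $s+1$, it therefore prefers cooperation afterwards. Of the cooperators in period $s+1$, at most $q$ prefer defection afterwards: all of them if the level is $q$, and otherwise only the at most $2gq$ unanchored ones. So $G$ loses at most $2q$ agents from one dip to the next.

The index $j$ strictly decreases, so there are at most $J$ middle periods. The total loss is at most $2Jq=o(n)$, which keeps the error terms uniform throughout the induction. ■

### D. The Stationary Distribution

*Proof of Theorem 2:* Put $\lambda=\ln(1/p)$. Let $\nu$ be the stationary distribution of the state at the start of a cycle. The stationary probability of a type of period is its expected count per cycle under $\nu$, divided by $\mathrm E_\nu\sigma$.

(a) Put $\Lambda=2(1+\eta)q\lambda$. Then $\Lambda\delta=o(q\lambda)$, and (3) gives $\Lambda\delta\le(1-\eta)n$. Define $V(F)=0$ for $f<2h$, and otherwise

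$$V(F)=\exp\left(\Lambda\int_{2h}^{\min(f,\,1-2h)}H(x)\,dx\right). \tag{11}$$

The maximum $V^*$ of $V$ satisfies $p^{-(1+\eta)(1-8h)q}\le V^*\le p^{-2q}$. We bound $\mathrm E\,V(F')$ in three cases.

If $f<2h$, Lemma 3(iv) gives $\mathrm E\,V(F')\le e^{A\Lambda\delta}+p^{3q}V^*=p^{-o(q)}$.

If $2h\le f\le1-2h$, we split $\mathrm E\,V(F')/V(F)$ into three parts.

- Cycles with $F'\le F$ contribute $o(1)$, because $V(F')=0$ with probability $1-o(1)$ by Lemma 3(ii).
- By Lemma 3(v), calm cycles with $F'>F$ contribute at most $\exp\left(n[(1-\eta)(1+2g)H(f)-H(f)+o(1)]\right)$. This is $o(1)$, since $2g<\eta$ and $H(f)\ge H(2h)$.
- By (6) and Lemma 3(iv), the remaining cycles contribute at most $p^{gq/4}e^{A\Lambda\delta}+p^{3q}V^*=o(1)$.

Thus $\mathrm E\,V(F')\le V(F)$ in this case.

If $f>1-2h$, then $V(F)=V^*$, whereas $F'\le(1-4h)n$ implies $V(F')\le V^*/2$. By Lemma 3(iii) and $h\le\eta/120$,

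$$V(F)-\mathrm E\,V(F')\ge\tfrac14V^*p^{(1+8h)q+1}\ge p^{-\eta q/2}.$$

The expected change of $V$ under $\nu$ is zero. Combining the three cases yields

$$\nu(f>1-2h)\le p^{\eta q/2-o(q)}=o(1). \tag{12}$$

Stationarity and Lemma 3(ii) now give $\nu(F\le3\sqrt\delta\,n)=1-o(1)$ and $\mathrm E_\nu\sigma\ge L/(4p)$.

A calm cycle has at most seven periods with level at most $q$, and cycles of total probability $o(1)$ contribute $o(L/p)$ periods. Hence $P_\epsilon(k>q)=1-o(1)$. In the graded game, Lemma 4 and $J=O(L)$ give $P_\epsilon(k\ge K)=1-o(1)$ in the same way. By symmetry, $\rho(\epsilon)\ge1-h-o(1)$.

(b) Apply Lemma 3(vi) in successive cycles until $F=n$. This takes at most $2/\delta$ cycles. Their starting values of $f$ increase in steps of at least $(1-5g)\delta$. By uniform continuity of $H$, the sum of $H(f)+H(h)+28h$ along any such sequence is at most

$$\frac{\frac12+H(h)+28h+o(1)}{(1-5g)\delta}\le\frac{1+\eta}{2\delta}.$$

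So from the start of any cycle, a low period ending with $F=n$ occurs within $2/\delta$ cycles with probability at least $\exp(-(1+\eta)q/(2\delta^2))$. By (6) and Lemma 2(ii), the expected waiting time for such a period is, from any state,

$$O\left(\frac L{\delta p}\right)\exp\left(\frac{(1+\eta)q}{2\delta^2}\right).$$

Such a period is followed by another unless at least $q$ agents draw cooperate, which has probability at most $(ep/\delta)^q$. The stationary probability of all other periods is therefore at most

$$\exp\left(-(q-1)\lambda+O(qL)+\frac{(1+\eta)q}{2\delta^2}\right). \tag{13}$$

By (4), $\lambda\ge(\frac12+\eta)\delta^{-2}$, so (13) is $o(1)$. Hence $P_\epsilon(k\ge q)=o(1)$ and $\rho(\epsilon)\le\delta+o(1)$. ■

## IV. Robustness Results

For the quorum game, Assumption 2 can be relaxed by an amount that does not depend on $n$. Let the initial $Q$ values lie in $[u,z]$, and suppose that

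$$2(1-\alpha)(z-u)<\min(v-u,\;w-v,\;z-w).$$

An updated $Q$ value is within $(1-\alpha)(z-u)$ of the latest payoff of its action. Once both actions have been tried, an agent therefore has the same preferences as with $\alpha=1$. The statements of Theorem 2 about the quorum game remain valid.

An exponential bound also holds without a quorum structure, although with a weaker conclusion. Let $m$ be the largest $k$ with $C(k)<D(0)$. Then $m+1$ is the size of the smallest coalition that gains from cooperating. For example, the linear public goods game $D(k)=k$, $C(k)=k-\theta$, with non-integer $\theta\in(1,n)$, has $m=\lfloor\theta\rfloor$.

*Theorem 3:* Let Assumptions 1 and 2 hold, and fix $m\ge1$. There is a $\kappa>0$ such that $P_\epsilon(k>m)\to1$ as $n\to\infty$, uniformly over all $n$-agent prisoner's dilemmas with this $m$ and all $\epsilon\in[e^{-\kappa n},n^{-4}]$.

*Proof:* We first show that a sequence of quiet periods contains at most $m+2$ periods with level in $[1,m]$. After a period with level $\ell\le m$, the agents that prefer cooperation share the value $d_i=D(\ell)$, and all others have $c_i<D(\ell)$. If the next level is at least $\ell$, no defector changes its preference. The cooperators then either all stay for good, at a level above $m$, or all leave, giving level 0. After level 0 all hopeful agents cooperate, and they either stay for good or are all discouraged. The levels in $[1,m]$ thus form a strictly decreasing sequence followed by at most two more.

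An *episode* starts at a rest state and lasts until the first rest state reached after a deviation. Let $Y$ be its number of periods with a deviation. As in the proof of Theorem 1, $2n^2$ quiet periods lead to a rest state, so $\Pr(Y>j)\le(2n^3p)^j\le n^{-j}$. Put $R=m(m+3)$. By the previous paragraph, an episode raises the number $F$ of discouraged agents by at most $RY$.

A rest state with $F<n$ has level $k>m$. If a single discouraged agent deviates there, it becomes hopeful and no preference changes. An episode therefore lowers $F$ by one with probability at least $F/n-o(1)$.

Let $W=e^{F/R}$ and $F_0=(1-\frac1{10R})n$. For $F_0\le F<n$, an episode multiplies $W$ in expectation by at most

$$e^{-1/R}+\frac e{10R}+o(1)<1.$$

For $F<F_0$, the expected new value of $W$ is at most $3e^{F_0/R}$. For $F=n$, with probability at least $p^{m+1}/2$ exactly $m+1$ given agents deviate in the first period. This produces a rest state with $F=n-m-1$.

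In the stationary chain of episodes the expected change of $W$ is zero. The probability that an episode starts with $F=n$ is therefore

$$O\left(p^{-m-1}e^{-n/(10R^2)}\right).$$

This tends to 0 for $\kappa=1/(20R^2(m+1))$. Finally, the initial wait at a rest state has the same distribution in all episodes, with mean at least $n^3$. The remainder of an episode has mean length $O(n^2)$. Almost all time is thus spent at rest states with $F<n$. ■

## V. Discussion

With learning rate 1, the ε-greedy theorem of [1] holds for every group size, but it has no version that is uniform in the group size. Theorem 2 shows this in two ways.

- With $q=M$, there are $n$-agent dilemmas with cooperation rate at least $1-\eta$ for all $\epsilon$ between $\exp(-cn^2)$ and $M^2/n^2$, where $c>0$ depends only on $\eta$. A guarantee of defection for all dilemmas must therefore assume $\epsilon\le\exp(-\Omega(n^2))$.
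- With $q=\lceil n\sqrt\epsilon\rceil$, every sufficiently small fixed $\epsilon$ yields a cooperation rate of at least $1-\eta$ in the graded game for all large $n$.

Nearly full cooperation among memoryless Q-learners thus does not require Boltzmann exploration, discounting or slow learning.

The analysis has limits. Nearly full cooperation is proved only for the graded game, which was designed for that purpose. For linear public goods games, Theorem 3 guarantees more than $m$ cooperators but does not guarantee a positive fraction of the group. Small learning rates and noisy payoffs are not covered. The threshold in Theorem 2 is sharp for the two games considered, and we do not know whether other dilemmas have a critical rate below $\exp(-\Theta(n^2))$.
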